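\documentclass[11pt]{amsart}

\usepackage{amsmath, amsthm, amssymb, amsfonts}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue]{hyperref}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\cL{\mathcal{L}}
\def\cE{\mathcal{E}}
\def\E{\mathsf{E}}
\def\R{\mathbb{R}}

\numberwithin{equation}{section}

\title[Mean Reversion and the Optimal Dividend Barrier]{On the Effect of Mean Reversion on the Optimal Dividend Barrier: the Critical Cost Ratio $e^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Faster mean reversion erodes a cash reserve, which is a reason to hold less of it. It also brings costly refinancing closer, which is a reason to hold more. We ask up to which refinancing cost the first effect always prevails. The reserve is an Ornstein-Uhlenbeck process reflected at zero, driven by an integrable L\'evy process with a nonzero Brownian part and no downward jumps. Dividends earn $\eta$ per unit and reflection costs $\kappa>\eta$ per unit. We show that the optimal dividend barrier decreases in the speed of mean reversion for every value of the constant term of the drift if and only if $\kappa/\eta\leq e^2$. The critical ratio is the same for every such noise and every discount rate. In the Brownian case this proves a monotonicity observed numerically by Ferrari, and shows that it fails in general.
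\end{abstract}

\maketitle

{\textbf{MSC2010 subject classification}}: 93E20, 60G51, 60J60, 45D05, 91B30.

\section{Introduction}

A company that must stay solvent, and that pays a premium for outside capital, keeps a cash reserve. In many models its best policy is to inject capital when the reserve is empty and to pay out whatever exceeds a level $b^*$ (see \cite{SLG} and \cite{LZ} for diffusions, and \cite{ASW}, \cite{BKY} and \cite{Noba} for L\'evy processes). The predictions of such a model are then statements on how $b^*$ reacts to the parameters. The speed of mean reversion of the reserve is one of these parameters (see \cite{CSZ} for the economic case for mean-reverting cash).

Here we consider the controlled reserve
\begin{equation}
\label{eq:intro}
dX^D_t=(\mu-\theta X^D_t)\,dt+dZ_t+dL^D_t-dD_t,\qquad X^D_{0-}=x\geq0.
\end{equation}
The noise $Z$ is a centered L\'evy process with a nonzero Brownian part and no downward jumps, $\mu\in\R$, and $\theta\geq0$. The process $D$ records the dividends, and the injections $L^D$ reflect $X^D$ at zero. Given $r>0$ and $\kappa>\eta>0$, the controller solves
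\[
\sup_D\ \E_x\bigg[\eta\int_{[0,\infty)}e^{-rt}dD_t-\kappa\int_0^\infty e^{-rt}dL^D_t\bigg].
\]
The optimal barrier $b^*(\theta)$ depends on the two prices only through the \emph{cost ratio} $\lambda:=\kappa/\eta$.

For a Brownian $Z$, this is the case study of Ferrari \cite[Section 4]{Ferrari}. It is proved there that the value decreases in $\theta$. For the barrier, a decreasing trend is found numerically at $\lambda=2$, and no proof is obtained. The difficulty is that $\theta$ acts in two opposite ways. A retained unit of cash decays at rate $\theta$, and this lowers the barrier. But the whole reserve decays too, so that injections come sooner, and this raises the barrier. The second effect should gain weight as injections become more expensive. We therefore ask: \emph{what is the largest cost ratio up to which the first effect always prevails, and how does it depend on the noise?}

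We find that the critical ratio is $e^2$, and that it does not depend on the noise. For any $r>0$ and any $Z$ as above, there are two cases.
\begin{itemize}
\item[\textbf{(A)}] If $\lambda\leq e^2$, then $\theta\mapsto b^*(\theta)$ is strictly decreasing on $[0,\infty)$ for every $\mu\in\R$ (Theorem \ref{thm:A}).
\item[\textbf{(B)}] If $\lambda>e^2$, then $\theta\mapsto b^*(\theta)$ is not monotone whenever $\mu$ is sufficiently negative (Theorem \ref{thm:B}).
\end{itemize}
The failure is not confined to companies that lose money on average. For every $\mu$ and every $\lambda>e^2$, it occurs for a suitable compound Poisson jump part. For every $\mu$ and every $Z$, it occurs once $\lambda$ is large enough; with Brownian noise and $\mu=0$, the ratio $\lambda=10$ suffices. We also give a pure-jump model with downward jumps in which monotonicity can fail at any $\lambda>1$.

Our analysis is based on a Volterra equation for the derivative of the value function $V$. For jumps of finite activity, it shows that the barrier moves down when a certain average of the relative risk aversion $-xV''(x)/V'(x)$ is below one. Without noise, and at $\theta=0$, this average equals $\frac12\log\lambda$, which explains the constant. The main work is to prove that neither noise nor mean reversion can bring the average up to one while $\log\lambda<2$. To do so we let the lower reflecting boundary move, and we construct a functional that is monotone along this motion.

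Sensitivity results for the barrier are available for other parameters. Monotonicity in the volatility and in $\kappa$ is proved in \cite{Ferrari}. For a Brownian reserve and a finite horizon, monotonicity in the drift, the discount rate and the prices is proved in \cite{FS}. These results come from comparing value functions or their derivatives, and they do not weigh two competing effects. A cost of holding cash is central to the model of \cite{DMRV}, where cash earns interest at a rate below $r$; this corresponds to $\theta\in(-r,0]$, whereas we treat $\theta\geq0$.

The solution of the control problem itself follows known lines, and we claim no novelty for it. It is contained in \cite{SLG} and \cite{Ferrari} when $Z$ is Brownian, and in \cite{BKY} when $\theta=0$, where $b^*$ is the inverse of a scale function at $\lambda$. The function $K$ used below is a two-variable scale function. The construction of such functions through Volterra equations, for L\'evy processes with level-dependent drift, is due to \cite{CPRY}. Our contribution is the dichotomy (A)--(B) and the inequality behind it (Proposition \ref{prop:key}). As far as we know, both are new even for Brownian noise.

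Section \ref{sec:problem} describes the model, and Section \ref{sec:solving} determines the optimal barrier. Cases (A) and (B) are treated in Section \ref{sec:sens}. Section \ref{sec:cases} contains two explicit examples, and two elementary lemmas are proved in the Appendix.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Problem formulation}
\label{sec:problem}

\subsection{The Probabilistic Setting}

On a filtered probability space satisfying the usual conditions, let $Z$ be a L\'evy process with mean zero, Gaussian coefficient $\sigma$ and L\'evy measure $\Pi$. The following is in force everywhere except in Section \ref{sec:down}.

\begin{assumption}
\label{ass}
One has $\sigma>0$. The measure $\Pi$, possibly zero, is carried by $(0,\infty)$ and satisfies $\int(\xi\wedge\xi^2)\,\Pi(d\xi)<\infty$.
\end{assumption}

Given $\mu\in\R$, $\theta\geq0$ and $r>0$, we write
\[
a:=\tfrac12\sigma^2,\qquad m(x):=\mu-\theta x,\qquad \rho:=r+\theta,
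\]
and, for $s>0$,
\[
\overline\Pi(s):=\Pi((s,\infty)),\qquad H(s):=\int(\xi-s)^+\,\Pi(d\xi)=\int_s^\infty\overline\Pi(t)\,dt .
\]
The function $H$ is nonnegative and nonincreasing, and $\int_0^1H<\infty$. By Taylor's formula, the generator of the uncontrolled reserve is
\begin{equation}
\label{eq:gen}
\cL f(x)=af''(x)+m(x)f'(x)+\int_0^\infty H(s)f''(x+s)\,ds
\end{equation}
for functions $f\in C^2$ that are affine near $+\infty$.

\subsection{The Singular Control Problem}

A control is an adapted, nondecreasing, right-continuous process $D$ with $D_{0-}=0$. It is \emph{admissible} for $x\geq0$ if \eqref{eq:intro} has a solution $X^D\geq0$ in which $L^D$ is continuous, nondecreasing, null at time zero and flat off $\{X^D=0\}$, and if
\[
\E_x\bigg[\int_{[0,\infty)}e^{-rt}\big(dD_t+dL^D_t\big)\bigg]<\infty .
\]
Continuity of $L^D$ means that a lump dividend never exceeds the available cash. Writing $\mathcal A(x)$ for the set of admissible controls, the value function is
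\begin{equation}
\label{eq:value}
V(x):=\sup_{D\in\mathcal A(x)}\E_x\bigg[\eta\int_{[0,\infty)}e^{-rt}dD_t-\kappa\int_0^\infty e^{-rt}dL^D_t\bigg],\qquad x\geq0 .
\end{equation}
Throughout, $\eta>0$ and $\lambda=\kappa/\eta>1$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{Solving the Problem}
\label{sec:solving}

The Hamilton-Jacobi-Bellman equation for \eqref{eq:value} is
\begin{equation}
\label{eq:HJB}
\max\big\{(\cL-r)v,\ \eta-v'\big\}=0\quad\text{on }[0,\infty),\qquad v'(0)=\kappa .
\end{equation}
For a trial barrier $y$ we look for a solution with $v'(x)=\eta K(x,y)$ for $x\leq y$. Both arguments of $K$ will be varied later on.

\subsection{The Equation for the Free Boundary}

On $\Delta:=\{(x,y)\in\R^2:x\leq y\}$, let $z$ and $K$ be the continuous functions that solve
\begin{equation}
\label{eq:V}
\begin{gathered}
az(x,y)+\int_x^y\big(H(s-x)-m(s)\big)z(s,y)\,ds=\rho\int_x^yK(s,y)\,ds,\\
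K(x,y)=1+\int_x^yz(s,y)\,ds .
\end{gathered}
\end{equation}
By Lemma \ref{lem:volterra} they exist, are unique, are entire functions of $\theta$, and depend continuously on $H-\mu\in L^1_{\rm loc}[0,\infty)$. Integrating the term $mz$ by parts gives the equivalent form
\begin{equation}
\label{eq:V2}
az(x,y)+\int_x^yH(s-x)z(s,y)\,ds-m(x)K(x,y)+m(y)=r\int_x^yK(s,y)\,ds .
\end{equation}

We shall first argue for finite $\Pi$. A general $\Pi$ is then reached by \emph{truncation}: the restrictions of $\Pi$ to $(1/n,\infty)$ are finite, and their functions $H_n$ converge to $H$ in $L^1_{\rm loc}[0,\infty)$.

\begin{proposition}
\label{prop:kernel}
Suppose that $\Pi$ is finite. Then there is a strictly positive $k\in C^1(\Delta)$, with $k(y,y)=\rho/a$, such that
\begin{equation}
\label{eq:zG}
z(x,y)=\int_x^yk(x,t)\,dt,\qquad G(x,y):=\partial_yK(x,y)=\int_x^yk(s,y)\,ds .
\end{equation}
Moreover, for $b\in\R$ and $p(x):=z(x,b)/K(x,b)$, the following hold:
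\begin{itemize}
\item[(i)] $G\leq z$ on $\Delta$;
\item[(ii)] $\partial_yG>0$ on $\Delta$;
\item[(iii)] $p$ is decreasing on $(-\infty,b]$;
\item[(iv)] $k(x,y)\geq p(x)G(x,y)$ for $x\leq y\leq b$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1.} Since $H(0)=\int\xi\,\Pi(d\xi)<\infty$, we may set
\[
c(x):=\frac{m(x)-H(0)}{a},\qquad j(s):=\frac{\overline\Pi(s)+\rho}{a},\qquad \cE(x,y):=\exp\int_x^yc(s)\,ds .
\]
The function $j$ is positive and bounded. Differentiation in $x$ shows that \eqref{eq:V} is equivalent to
\begin{equation}
\label{eq:zx}
-\partial_xz(x,y)=\frac\rho a+c(x)z(x,y)+\int_x^yj(s-x)z(s,y)\,ds,\qquad z(y,y)=0 .
\end{equation}
Define
\begin{equation}
\label{eq:series}
k(x,y):=\frac\rho a\sum_{n\geq0}\int\cE(x,s_1)\,j(t_1-s_1)\,\cE(t_1,s_2)\cdots j(t_n-s_n)\,\cE(t_n,y),
\end{equation}
where the $n$-th integral is over $x<s_1<t_1<\dots<s_n<t_n<y$, and the term $n=0$ is $\cE(x,y)$. On compact sets the $n$-th term is $O(C^n/(2n)!)$, so $k$ is continuous and positive. Isolating the first, respectively the last, pair of variables and differentiating, we find that $k\in C^1(\Delta)$ and
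\begin{align}
-\partial_xk(x,y)&=c(x)k(x,y)+\int_x^yj(t-x)k(t,y)\,dt,\label{eq:kx}\\
\partial_yk(x,y)&=c(y)k(x,y)+\int_x^yk(x,s)j(y-s)\,ds.\label{eq:ky}
\end{align}
By \eqref{eq:kx}, the function $\int_x^yk(x,t)\,dt$ solves \eqref{eq:zx}. This proves \eqref{eq:zG}.

As $c$ is nonincreasing, \eqref{eq:series} gives $k(x+h,y+h)\leq k(x,y)$ for $h\geq0$. Hence
\[
G(x,y)=\int_0^{y-x}k(y-s,y)\,ds\leq\int_0^{y-x}k(x,x+s)\,ds=z(x,y),
\]
which is (i).
\vspace{0.2cm}

\emph{Step 2.} Fix $x$ and write $G$ for $G(x,\cdot)$. By \eqref{eq:ky},
\[
G'(y)=\frac\rho a+c(y)G(y)+\int_0^{y-x}G(y-s)j(s)\,ds .
\]
Since $G(x)=0$, the right-hand side is continuously differentiable. Using $c'=-\theta/a$ and $\rho-\theta=r$, we obtain
\[
G''(y)=c(y)G'(y)+\frac1a\int_x^yG'(t)\big(\overline\Pi(y-t)+r\big)\,dt .
\]
Now $G'(x)=\rho/a$, and $G''\geq cG'$ up to the first zero of $G'$. Therefore $G'(y)\geq(\rho/a)\cE(x,y)$ up to that zero, which consequently does not exist. This is (ii).
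\vspace{0.2cm}

\emph{Step 3.} For finite $\Pi$ we can write
\[
\cL f(x)=af''(x)+ac(x)f'(x)+\int\big(f(x+\xi)-f(x)\big)\Pi(d\xi),
\]
and the last term equals $\int_0^\infty\overline\Pi(s)f'(x+s)\,ds$. This makes sense whenever $f$ is $C^2$ near $x$ and Lipschitz on $[x,\infty)$. Let $u:=K(\cdot,b)$, extended by $1$ to the right of $b$. Equation \eqref{eq:zx} says that
\begin{equation}
\label{eq:u}
(\cL-\rho)u=0\quad\text{on }(-\infty,b).
\end{equation}

Let $y\leq b$, and let $f$ be $C^2$ on $(-\infty,y]$ and zero on $[y,\infty)$, with $f'(y-)<0$ and $(\cL-\rho)f\geq0$ on $(-\infty,y)$. We claim that $h:=f/u$ satisfies $h'<0$ on $(-\infty,y)$. We have $h'(y-)<0$; let $(x_0,y)$ be the largest interval ending at $y$ on which $h'<0$. For $x$ in this interval $h(x+\xi)\leq h(x)$ for all $\xi>0$, so by \eqref{eq:u}
\begin{align*}
0\leq\frac{(\cL-\rho)f}{u}(x)&=ah''+a(c-2p)h'+\int\frac{u(x+\xi)}{u(x)}\big(h(x+\xi)-h(x)\big)\Pi(d\xi)\\
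&\leq ah''+a(c-2p)h' .
\end{align*}
Thus $h'(x)\leq h'(y-)\exp\int_x^y(c-2p)$ on $(x_0,y)$, which forces $x_0=-\infty$.

We apply the claim twice; in both cases $f'(y-)=-\rho/a$. First take $f=G(\cdot,y)$, extended by zero. Then $(\cL-\rho)f=0$ by \eqref{eq:kx}, and $h'\leq0$ is (iv). Next take $y=b$ and $f=z(\cdot,b)=-u'$. This function is $C^2$ on $(-\infty,b]$ by \eqref{eq:zx}, and differentiating \eqref{eq:u} gives $(\cL-\rho)f=\theta f\geq0$. Here $h=p$, and (iii) follows.
\end{proof}

\begin{proposition}
\label{prop:b}
For any $\Pi$ as in Assumption \ref{ass}, one has $z\geq0$, and $K(x,y)>1$ for $x<y$. The function $K(0,\cdot)$ is convex and increases strictly from $1$ to $\infty$. Hence there is a unique $b^*>0$ with
\begin{equation}
\label{eq:b}
K(0,b^*)=\lambda,
\end{equation}
and $b^*$ depends continuously on $\lambda$, $\theta$ and $H-\mu$.
\end{proposition}

\begin{proof}
Nonnegativity of $z$ and convexity of $K(0,\cdot)$ follow from Proposition \ref{prop:kernel} by truncation. If $K(x,y)=1$ with $x<y$, then $z(\cdot,y)$ vanishes on $[x,y]$, which contradicts \eqref{eq:V}. A convex function that equals $1$ at zero and exceeds $1$ afterwards is strictly increasing and unbounded. Continuity of $b^*$ follows from this strict monotonicity and Lemma \ref{lem:volterra}.
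\end{proof}

\subsection{The Optimal Solution}

Let $(X^*,L^*,D^*)$ solve \eqref{eq:intro} with Skorokhod reflection at $0$ and at $b^*$. It exists by Picard iteration, because the Skorokhod map on $[0,b^*]$ is Lipschitz on c\`adl\`ag paths for the supremum norm \cite{KLRS}. The process $L^*$ is continuous, as $Z$ has no downward jumps.

\begin{theorem}
\label{thm:verify}
Under Assumption \ref{ass}, the control $D^*$ is optimal, and
\begin{equation}
\label{eq:v}
V(x)=\eta\bigg(\frac{m(b^*)}{r}+\int_{b^*}^xK(s\wedge b^*,b^*)\,ds\bigg),\qquad x\geq0.
\end{equation}
In particular, $b^*=\inf\{x\geq0:V'(x)=\eta\}$.
\end{theorem}

\begin{proof}
\emph{Step 1.} Let $v$ be the right-hand side of \eqref{eq:v}. It is $C^2$ because $z(b^*,b^*)=0$. Also $v'\geq\eta$, with equality exactly on $[b^*,\infty)$, and $v'(0)=\kappa$. By \eqref{eq:gen} and \eqref{eq:V2}, $(\cL-r)v=0$ on $[0,b^*]$. For $x>b^*$ one has $(\cL-r)v(x)=-\eta\rho(x-b^*)<0$. So $v$ solves \eqref{eq:HJB}.
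\vspace{0.2cm}

\emph{Step 2.} If $f\in C^2(\R_+)$ is affine near $+\infty$, It\^o's formula gives
\begin{align}
\label{eq:ito}
e^{-rt}f(X^D_t)={}&f(x)+M_t+\int_0^te^{-rs}(\cL-r)f(X^D_s)\,ds+f'(0)\int_0^te^{-rs}dL^D_s\\
&-\int_0^te^{-rs}f'(X^D_s)\,dD^c_s-\sum_{s\leq t}e^{-rs}\big(f(X^D_s+\Delta D_s)-f(X^D_s)\big),\nonumber
\end{align}
where $D^c$ is the continuous part of $D$. The process $M$ is a martingale, because $f'$ is bounded and $\int(\xi\wedge\xi^2)\,\Pi(d\xi)<\infty$. Take $f=v$ and $D\in\mathcal A(x)$. Using \eqref{eq:HJB} and $v\geq v(0)$, taking expectations and letting $t\uparrow\infty$, we get $v\geq V$.

Now take $D=D^*$ and $f(x)=((b^*-x)^+)^3$. The second line of \eqref{eq:ito} vanishes, $X^*$ is bounded and $f'(0)<0$, so $\E_x\int_0^\infty e^{-rs}dL^*_s<\infty$. With $f=v$, formula \eqref{eq:ito} then yields
\[
v(x)=\E_x\bigg[e^{-rt}v(X^*_t)+\eta\int_{[0,t]}e^{-rs}dD^*_s-\kappa\int_0^te^{-rs}dL^*_s\bigg].
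\]
Letting $t\uparrow\infty$ shows that $D^*$ is admissible and has payoff $v(x)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\section{The Speed of Mean Reversion: Sensitivity Analysis}
\label{sec:sens}

From now on we write $b^*(\theta)$, the other parameters being held fixed. In view of \eqref{eq:b}, we need the sign of $\partial_\theta K(0,b)$.

\begin{proposition}
\label{prop:derivative}
Suppose that $\Pi$ is finite, let $b>0$, and let $p$ be as in Proposition \ref{prop:kernel}. Then
\begin{equation}
\label{eq:derivative}
\rho\,\partial_\theta K(0,b)=\int_0^bG(0,y)K(y,b)\big(1-yp(y)\big)\,dy .
\end{equation}
\end{proposition}

\begin{proof}
Let $u$ be as in \eqref{eq:u}, and put $g(x):=u(x)+xu'(x)=u(x)(1-xp(x))$. By Lemma \ref{lem:volterra} and \eqref{eq:zx} we may differentiate \eqref{eq:u} in $\theta$. Hence $f:=\partial_\theta u$ solves
\[
(\cL-\rho)f=g\ \text{ on }(-\infty,b),\qquad f=0\ \text{ on }[b,\infty),\qquad f'(b)=0 .
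\]
This problem has at most one solution, since the derivative of the difference of two solutions satisfies the homogeneous version of \eqref{eq:zx}. The function $\rho^{-1}\int_x^bG(x,y)g(y)\,dy$, extended by zero, is a solution. Indeed, $(\cL-\rho)G(\cdot,y)=0$ to the left of $y$, $G(y,y)=0$, and $\partial_xG(y,y)=-\rho/a$. It remains to set $x=0$.
\end{proof}

\begin{remark}
\label{rem:rra}
For $b=b^*$ one has $yp(y)=-yV''(y)/V'(y)$. The two terms in $1-yp(y)$ are the two effects described in the Introduction. Since $p$ decreases, $yp(y)\leq\int_0^{b^*}p=\log\lambda$, which settles the sign of \eqref{eq:derivative} for $\lambda\leq e$. For larger $\lambda$ the integrand can change sign, and the weight has to be taken into account.
\end{remark}

\subsection{Case (A): $\lambda\leq e^2$}

Until the end of the proof of Proposition \ref{prop:key}, $\Pi$ is finite and $b>0$ is fixed. Set $u:=K(\cdot,b)$ and $T:=\log u$, so that $T\geq0$, $T(b)=0$ and $T'=-p\leq0$. For $0\leq x\leq y\leq b$ define
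\[
w:=\frac{u(y)}{u(x)}\,G(x,y),\qquad
\delta:=\frac{u(y)}{u(x)}\,(z-G)(x,y),\qquad
\nu:=\frac{u(y)}{u(x)}\,\big(k(x,y)-p(x)G(x,y)\big),
\]
and
\[
q:=p(x)-p(y),\qquad Q:=(y-x)p(x)-T(x)+T(y),\qquad S:=T(x)-T(y)-(y-x)p(y).
\]
All six functions are nonnegative, by Proposition \ref{prop:kernel}-(i), (iii), (iv).

We use the following abbreviations. The symbols $T$ and $p$ stand for $T(y)$ and $p(y)$, while
\[
\Lambda:=T(x),\qquad p_0:=p(x).
\]
An integral without limits is $\int_x^b\cdots\,dy$. Direct computation gives
\begin{equation}
\label{eq:QS}
\partial_yQ=q,\qquad-\partial_xS=q,\qquad p_0S=(\Lambda-T)q-pQ .
\end{equation}
From \eqref{eq:zG} and Proposition \ref{prop:kernel}-(ii) we also get
\begin{equation}
\label{eq:w}
-\partial_xw=\nu,\qquad\partial_y(w+\delta)=\nu+qw-p\delta,\qquad\partial_yw\geq-pw ,
\end{equation}
together with the boundary values
\begin{equation}
\label{eq:bdry}
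w=\delta=0\ \text{ at }y=x,\qquad w+\delta=p_0\ \text{ at }y=b .
\end{equation}

The next lemma controls the only term without an evident sign in the proof of Proposition \ref{prop:key}.

\begin{lemma}
\label{lem:mult}
For every $x\in[0,b]$ one has $\int(Tq-pQ)\,w\leq\int Tp\,\delta$.
\end{lemma}

\begin{proof}
Let $\alpha$ and $\beta$ be the nonnegative functions of Lemma \ref{lem:ab}, evaluated at $(T,Q)$, and set
\[
\Psi(y):=\alpha\,(w+\delta)+\beta\,w .
\]
Then $\Psi(x)=0$ by \eqref{eq:bdry}, and $\Psi(b)=0$ because $T(b)=0$. Using $T'=-p$, $\partial_yQ=q$, \eqref{eq:w} and $\nu\geq0$, we obtain
\begin{align*}
\Psi'&\geq(q\alpha_Q-p\alpha_T)(w+\delta)+(q\beta_Q-p\beta_T)w+\alpha(qw-p\delta)-\beta pw\\
&=\big[q(\alpha_Q+\beta_Q+\alpha)-p(\alpha_T+\beta_T+\beta)\big]w+\big[q\alpha_Q-p(\alpha_T+\alpha)\big]\delta\\
&\geq(Tq-pQ)w-Tp\delta,
\end{align*}
where the last step is \eqref{eq:ab}. Integration over $[x,b]$ gives the claim.
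\end{proof}

\begin{proposition}
\label{prop:key}
Suppose that $\Pi$ is finite, $\theta\geq0$ and $b>0$. If $K(0,b)<e^2$, then $\partial_\theta K(0,b)>0$.
\end{proposition}

\begin{proof}
By hypothesis, $\Lambda<2$ for all $x\in[0,b]$. Consider the following functions of $x\in[0,b]$:
\[
N:=\int w,\qquad W:=\int(1+S)\,w-\Lambda,\qquad U:=\int(2S+2T-\Lambda)\,w .
\]
They vanish at $x=b$. They are continuously differentiable, and the lower limit of integration does not contribute to their derivatives, by \eqref{eq:bdry}. We shall show that
\[
\Theta:=U+(2-\Lambda)W
\]
is nonincreasing, and deduce the result from $\Theta(0)\geq0$.
\vspace{0.2cm}

\emph{Step 1.} Integrate the second relation of \eqref{eq:w} against $1$ and against $T$. By \eqref{eq:bdry} and $T(b)=0$,
\begin{align}
\int\nu&=p_0-\int qw+\int p\delta,\label{eq:nu1}\\
\int T\nu&=\int p(w+\delta)-\int Tqw+\int Tp\delta.\label{eq:nu2}
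\end{align}
Moreover, $u(y)\leq u(x)$ gives $\nu\leq k-p_0G$, so that
\[
-N'=\int\nu\leq z(x,b)-p_0\big(u(x)-1\big)=p_0=-\Lambda' .
\]
Therefore
\begin{equation}
\label{eq:N}
0\leq N\leq\Lambda .
\end{equation}

\emph{Step 2.} By \eqref{eq:QS}, \eqref{eq:w} and \eqref{eq:nu1},
\begin{equation}
\label{eq:W}
-W'=\int qw+\int(1+S)\nu-p_0=\int S\nu+\int p\delta .
\end{equation}
In the same way, using also \eqref{eq:nu2} and $q+p=p_0$,
\begin{align*}
-U'&=\int(2q-p_0)w+2\int S\nu+2\int T\nu-\Lambda\int\nu\\
&=p_0(N-\Lambda)+\int(\Lambda-2T)qw+2\int S\nu+\int(2+2T-\Lambda)p\delta .
\end{align*}
On the other hand, the last identity of \eqref{eq:QS} gives
\[
p_0W=p_0(N-\Lambda)+\int\big((\Lambda-T)q-pQ\big)w .
\]
Since $-\Theta'=-U'-p_0W-(2-\Lambda)W'$, the last three displays combine to
\[
-\Theta'=-\int(Tq-pQ)w+(4-\Lambda)\int S\nu+\int(4-2\Lambda+2T)p\delta .
\]
By Lemma \ref{lem:mult} and $\Lambda<2$,
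\[
-\Theta'\geq(4-\Lambda)\int S\nu+\int(4-2\Lambda+T)p\delta\geq0 .
\]
Hence $\Theta(0)\geq\Theta(b)=0$.
\vspace{0.2cm}

\emph{Step 3.} Now let $x=0$ and $I:=\int(1-yp)\,w$. By Proposition \ref{prop:derivative}, $I=\rho\,\partial_\theta\log K(0,b)$. Since $S=\Lambda-T-yp$, we have
\[
U=2I-(2-\Lambda)N,\qquad W=I+\int(\Lambda-T)w-\Lambda\leq I+\Lambda N-\Lambda .
\]
So $\Theta(0)\geq0$ implies
\[
(4-\Lambda)\,I\geq(2-\Lambda)\big(1-(\Lambda-1)(N-1)\big).
\]
Here $0<\Lambda<2$, and $|N-1|\leq1$ by \eqref{eq:N}. The right-hand side is thus strictly positive, and so is $I$.
\end{proof}

\begin{theorem}
\label{thm:A}
Let Assumption \ref{ass} hold, and let $\mu\in\R$ and $r>0$. If $1<\kappa/\eta\leq e^2$, then $\theta\mapsto b^*(\theta)$ is strictly decreasing on $[0,\infty)$.
\end{theorem}

\begin{proof}
\emph{Step 1.} Let $\Pi$ be finite and $\lambda<e^2$. The map $(\theta,b)\mapsto K(0,b)$ is $C^1$, by Lemma \ref{lem:volterra}, \eqref{eq:zG} and \eqref{eq:series}. The implicit function theorem and Proposition \ref{prop:key} give
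\[
\frac{db^*}{d\theta}=-\frac{\partial_\theta K(0,b^*)}{G(0,b^*)}<0 .
\]
By truncation, by letting $\lambda\uparrow e^2$, and by the continuity stated in Proposition \ref{prop:b}, it follows that $b^*$ is nonincreasing for every $\Pi$ and every $\lambda\leq e^2$.
\vspace{0.2cm}

\emph{Step 2.} If $b^*$ were not strictly decreasing, it would be equal to a constant $b$ on an interval. The entire function $\theta\mapsto K(0,b)$ would then be identically equal to $\lambda>1$. But at $\theta=-r$ one has $\rho=0$, and \eqref{eq:V} gives $z\equiv0$ and $K\equiv1$. This is a contradiction.
\end{proof}

\begin{remark}
Theorem \ref{thm:A} covers the numerical example of \cite[Section 4]{Ferrari}, in which $\Pi=0$ and $\lambda=2$. It also holds if the long-run mean $\overline x\geq0$ is kept fixed in place of $\mu$, that is, for the drift $\theta(\overline x-x)$. Indeed, $k$ increases with $\mu$ by \eqref{eq:series}, so $b^*$ is nonincreasing in $\mu$, and $\mu=\theta\overline x$ is nondecreasing in $\theta$.
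\end{remark}

\subsection{Case (B): $\lambda>e^2$}

We begin with the behavior of the barrier at two extremes.

\begin{proposition}
\label{prop:limits}
Let Assumption \ref{ass} hold, and let $\lambda>1$.
\begin{itemize}
\item[(i)] For fixed $\mu$, one has $b^*(\theta)\to0$ as $\theta\uparrow\infty$.
\item[(ii)] For fixed $\theta\geq0$, one has $b^*(\theta)/|\mu|\to t^*(\theta)$ as $\mu\downarrow-\infty$, where
\[
t^*(\theta):=\frac{\lambda^{\theta/(r+\theta)}-1}{\theta}\quad\text{for }\theta>0,\qquad t^*(0):=\frac{\log\lambda}{r}.
\]
\end{itemize}
\end{proposition}

\begin{proof}
\emph{(i).} Fix $y>0$ and integrate \eqref{eq:V2} over $x\in[0,\varepsilon]$, where $\varepsilon\leq y$. Since $z\geq0$ and $K(x,y)\leq K(0,y)$,
\[
\varepsilon(\theta y-\mu)\leq K(0,y)\Big(a+\int_0^yH(s)\,ds+|\mu|\varepsilon+\tfrac12\theta\varepsilon^2\Big).
\]
The choice $\varepsilon=\theta^{-1/2}$ shows that $K(0,y)\to\infty$. Hence $b^*(\theta)<y$ for large $\theta$.
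\vspace{0.2cm}

\emph{(ii).} Write $\mu=-n$. Fix $t>0$ and $\varepsilon>0$ with $\theta\varepsilon<1$, and let $u_n(s):=K(ns,nt)$ for $s\in[-\varepsilon,t]$. Dropping nonnegative terms in \eqref{eq:V}, we get $(1-\theta\varepsilon)(u_n(s)-1)\leq\rho\int_s^tu_n$. By Gronwall's lemma, $u_n\leq C$ uniformly in $n$. Dividing \eqref{eq:V2} by $n$ gives
\begin{equation}
\label{eq:un}
(1+\theta s)u_n(s)=1+\theta t+r\int_s^tu_n-R_n(s),
\end{equation}
where $R_n\geq0$ comes from the first two terms of \eqref{eq:V2}. By Fubini's theorem,
\[
\int_{-\varepsilon}^tR_n(s)\,ds\leq\frac C{n^2}\Big(a+\int_0^{n(t+\varepsilon)}H(s)\,ds\Big),
\]
and this tends to zero because $H$ is nonincreasing and locally integrable.

With $R_n$ replaced by zero, \eqref{eq:un} has the solution $u_\infty(s)=\big((1+\theta t)/(1+\theta s)\big)^{\rho/\theta}$, to be read as $e^{r(t-s)}$ if $\theta=0$. Gronwall's lemma, applied to $s\mapsto\int_s^t|u_n-u_\infty|$, shows that $u_n\to u_\infty$ in $L^1(-\varepsilon,t)$. As each $u_n$ is monotone and $u_\infty$ is continuous, there is convergence at every interior point. Thus $K(0,nt)\to u_\infty(0)$ for every $t>0$. This limit is strictly increasing in $t$ and equals $\lambda$ at $t=t^*(\theta)$. The claim follows from \eqref{eq:b}.
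\end{proof}

Let us say that the barrier \emph{has a hump} if $b^*(\theta)>b^*(0)$ for some $\theta>0$. By continuity and Proposition \ref{prop:limits}-(i), it then attains its maximum at a strictly positive speed, and it is not monotone on $(0,\infty)$.

\begin{theorem}
\label{thm:B}
Let $r>0$ and $\sigma>0$. The barrier has a hump in each of the following situations:
\begin{itemize}
\item[(i)] $\lambda>e^2$, $\Pi$ is any measure as in Assumption \ref{ass}, and $\mu$ is sufficiently negative;
\item[(ii)] $\lambda>e^2$, $\mu\in\R$ is arbitrary, and $\Pi$ is a suitable point mass;
\item[(iii)] $\mu\in\R$ is arbitrary, $\Pi$ is any measure as in Assumption \ref{ass}, and $\lambda$ is sufficiently large.
\end{itemize}
Consequently, for each $r>0$ and each $Z$ satisfying Assumption \ref{ass}, the map $\theta\mapsto b^*(\theta)$ is monotone for all $\mu\in\R$ if and only if $\kappa/\eta\leq e^2$.
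\end{theorem}

\begin{proof}
\emph{(i).} As $\theta\downarrow0$,
\[
t^*(\theta)=t^*(0)+\frac{(\log\lambda)(\log\lambda-2)}{2r^2}\,\theta+O(\theta^2).
\]
If $\lambda>e^2$, then $t^*(\theta_1)>t^*(0)$ for some $\theta_1>0$. By Proposition \ref{prop:limits}-(ii), $b^*(\theta_1)>b^*(0)$ for all sufficiently negative $\mu$. Together with Theorem \ref{thm:A}, this also proves the last assertion.
\vspace{0.2cm}

\emph{(ii).} By (i) there is $A>0$ such that the model with constant drift term $\mu-A$ and no jumps has a hump. Let $\Pi_n$ be the mass $A/n$ placed at the point $n$. Then $H_n(s)=A(1-s/n)^+$, so $H_n-\mu\to-(\mu-A)$ locally uniformly. By Proposition \ref{prop:b}, the model $(\mu,\Pi_n)$ has a hump for large $n$.
\vspace{0.2cm}

\emph{(iii).} At $\theta=0$ equation \eqref{eq:V} is translation invariant. So $K(x,y)=F(y-x)$ and $z(x,y)=F'(y-x)$, where $F:=K(0,\cdot)$ is convex and strictly increasing. For finite $\Pi$, Proposition \ref{prop:kernel}-(iii) says that $F'/F$ is nondecreasing, and \eqref{eq:derivative} together with the symmetry $y\mapsto b-y$ gives
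\begin{equation}
\label{eq:zero}
r\,\partial_\theta K(0,b)\big|_{\theta=0}=\int_0^bF(s)F'(b-s)\,ds-\frac b2J(b),\qquad J(b):=\int_0^bF'(s)F'(b-s)\,ds .
\end{equation}
Both facts extend to general $\Pi$ by truncation and Lemma \ref{lem:volterra}.

Let $g_1:=F'(1)/F(1)>0$, so that $F\leq F'/g_1$ on $[1,\infty)$. For $y\geq1$, equation \eqref{eq:V} gives
\[
aF'(y)\leq|\mu|F(y)+r\int_0^yF(s)\,ds\leq\big(|\mu|+r+r/g_1\big)F(y).
\]
Hence $F(b)/F(b-1)$ is bounded for $b\geq2$. It follows that, for some $c_1>0$,
\[
J(b)\geq F'(1)\big(F(b-1)-1\big)\geq c_1F(b),\qquad b\geq2 .
\]
The first integral in \eqref{eq:zero} is at most $F(1)F(b)+J(b)/g_1$, hence at most a constant multiple of $J(b)$. Therefore \eqref{eq:zero} is negative for all $b$ beyond some $b_0$. If $\lambda>F(b_0)$, then $K(0,b^*(0))<\lambda$ for small $\theta>0$, that is, $b^*(\theta)>b^*(0)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

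\section{Two Case Studies}
\label{sec:cases}

\subsection{The Centered Ornstein-Uhlenbeck Process}

Take $\Pi=0$ and $\mu=0$. At $\theta=0$ one has $F(y)=\cosh(y\sqrt{2r}/\sigma)$. With $s:=b\sqrt{2r}/\sigma$, formula \eqref{eq:zero} becomes
\[
r\,\partial_\theta K(0,b)\big|_{\theta=0}=\frac s4\big(3\sinh s-s\cosh s\big).
\]
Let $s_0\approx2.985$ be the positive root of $s\coth s=3$. The derivative of $b^*$ at $\theta=0$ is then strictly positive if and only if
\[
\kappa/\eta>\cosh s_0\approx9.92,
\]
whatever the values of $\sigma$ and $r$. In particular, $\mu=0$ and $\kappa=10\eta$ give a non-monotone barrier in the model of \cite[Section 4]{Ferrari}.

\subsection{A Reserve with Downward Jumps}
\label{sec:down}

We finally leave Assumption \ref{ass}, and show that with downward jumps monotonicity can fail at any $\lambda>1$. The example has no Brownian part. Let $\eta=1$, $\kappa=\lambda$, and
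\[
dX^D_t=-\theta X^D_t\,dt-dP_t+dL^D_t-dD_t,
\]
where $P$ is a Poisson process of rate $\gamma$, and $L^D$ now jumps to cover each deficit. Put $\chi:=\gamma/(\gamma+\rho)$, and choose $\gamma$ so that $\chi^2<1/\lambda<\chi$ at $\theta=0$. For small $\theta>0$ these inequalities persist, and
\[
b(\theta):=\Big(\frac{\chi-\chi^2}{1/\lambda-\chi^2}\Big)^{\theta/(\gamma+\rho)}\in(1,2).
\]
Define a continuous function $v$ on $\R$ by $v(0)=-\gamma\lambda/r$ and
\[
v'(x)=\begin{cases}
\lambda,&x<0,\\
\lambda\chi,&0<x\leq1,\\
\lambda\chi^2+\lambda(\chi-\chi^2)\,x^{-(\gamma+\rho)/\theta},&1\leq x\leq b(\theta),\\
1,&x\geq b(\theta).
\end{cases}
\]
Then $v\in C^1(\R_+)$, and $v'>1$ to the left of $b(\theta)$. The function
\[
x\mapsto-\theta xv'(x)+\gamma\big(v(x-1)-v(x)\big)-rv(x)
\]
vanishes at zero. Its derivative is zero on $(0,1)$ and on $(1,b(\theta))$, and is at most $(\gamma+\rho)(\lambda\chi^2-1)<0$ on $(b(\theta),\infty)$. So $v$ solves the variational inequality in \eqref{eq:HJB}, the cost of covering a deficit being encoded in the slope $\lambda$ on $(-\infty,0)$.

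The paths have finite variation, so the change-of-variables formula applies to $v$. Each injection is at most $1$, so their expected discounted sum is finite. The argument of Theorem \ref{thm:verify} then shows that $v=V$ on $\R_+$ and that $b(\theta)$ is the optimal barrier. Since $b(\theta)>1$ and $b(\theta)\to1$ as $\theta\downarrow0$, the barrier is not a decreasing function of $\theta$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\appendix

\section{}

\begin{lemma}
\label{lem:volterra}
For every $\theta\in\mathbb C$, system \eqref{eq:V} has a unique continuous solution. On each compact subset of $\Delta$, this solution is an entire function of $\theta$ for the supremum norm. If $H_n-\mu_n\to H-\mu$ in $L^1_{\rm loc}[0,\infty)$, then the corresponding solutions and their $\theta$-derivatives converge locally uniformly on $\Delta\times\mathbb C$.
\end{lemma}

\begin{proof}
Eliminating $K$, the system reads $z=(\rho/a)(y-x)+\mathcal Tz$, where
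\[
(\mathcal Tf)(x,y):=\frac1a\int_0^{y-x}\big(m(x+s)+\rho s-H(s)\big)f(x+s,y)\,ds .
\]
Fix $\ell>0$. The operator $\mathcal T$ acts on the continuous functions on $\{-\ell\leq x\leq y\leq\ell\}$. For the norm $\sup e^{-C(y-x)}|f(x,y)|$, its operator norm is at most
\[
\frac1a\int_0^{2\ell}\big(|H(s)-\mu|+|\theta|\ell+|\rho|s\big)e^{-Cs}\,ds .
\]
This is at most $1/2$ for large $C$, uniformly for $\theta$ in a bounded set and for $H-\mu$ along a convergent sequence in $L^1(0,2\ell)$. Moreover, $\mathcal T$ is affine and norm-continuous in $(\theta,H-\mu)$. All claims follow from the Neumann series and Cauchy's estimates.
\end{proof}

\begin{lemma}
\label{lem:ab}
Let $\varphi(t):=1-e^{-t}$ and, for $T,Q\geq0$,
\[
\alpha(T,Q):=\int_0^T\min\{Q,\varphi(t)\}\,dt,\qquad\beta(T,Q):=\int_0^Te^{t-T}\big(Q-\varphi(t)\big)^+dt .
\]
These functions are nonnegative and $C^1$ on $[0,\infty)^2$, vanish for $T=0$, and satisfy
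\begin{equation}
\label{eq:ab}
\alpha_Q+\beta_Q+\alpha\geq T,\qquad\alpha_T+\beta_T+\beta=Q,\qquad\alpha_Q\geq0,\qquad\alpha_T+\alpha\leq T .
\end{equation}
\end{lemma}

\begin{proof}
One has $\alpha_T=\min\{Q,\varphi(T)\}$ and $\beta_T+\beta=(Q-\varphi(T))^+$. This gives the second relation. It also gives the fourth, because $\varphi(T)+\int_0^T\varphi=T$.

Let $\tau:=\min\{T,-\log(1-Q)\}$ if $Q<1$, and $\tau:=T$ otherwise. Then $\tau$ is continuous in $(T,Q)$, and
\[
\alpha_Q=T-\tau\geq0,\qquad\beta_Q=\varphi(\tau)e^{\tau-T},\qquad\alpha=\tau-\varphi(\tau)+\varphi(\tau)(T-\tau).
\]
So all partial derivatives are continuous, and
\[
\alpha_Q+\beta_Q+\alpha-T=\varphi(\tau)\big(e^{\tau-T}-1+T-\tau\big)\geq0 .\qedhere
\]
\end{proof}

\begin{thebibliography}{99}

\bibitem{ASW} B.~Avanzi, J.~Shen, B.~Wong, Optimal dividends and capital injections in the dual model with diffusion, \emph{ASTIN Bull.} \textbf{41} (2011), 611--644.

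\bibitem{BKY} E.~Bayraktar, A.E.~Kyprianou, K.~Yamazaki, On optimal dividends in the dual model, \emph{ASTIN Bull.} \textbf{43} (2013), 359--372.

\bibitem{CSZ} A.~Cadenillas, S.~Sarkar, F.~Zapatero, Optimal dividend policy with mean-reverting cash reservoir, \emph{Math. Finance} \textbf{17} (2007), 81--109.

\bibitem{CPRY} I.~Czarna, J.-L.~P\'erez, T.~Rolski, K.~Yamazaki, Fluctuation theory for level-dependent L\'evy risk processes, \emph{Stochastic Process. Appl.} \textbf{129} (2019), 5406--5449.

\bibitem{DMRV} J.-P.~D\'ecamps, T.~Mariotti, J.-C.~Rochet, S.~Villeneuve, Free cash flow, issuance costs, and stock prices, \emph{J. Finance} \textbf{66} (2011), 1501--1544.

\bibitem{Ferrari} G.~Ferrari, On a class of singular stochastic control problems for reflected diffusions, \emph{J. Math. Anal. Appl.} \textbf{473} (2019), 952--979. We refer to the version arXiv:1711.03741.

\bibitem{FS} G.~Ferrari, P.~Schuhmann, An optimal dividend problem with capital injections over a finite horizon, \emph{SIAM J. Control Optim.} \textbf{57} (2019), 2686--2719.

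\bibitem{KLRS} \L.~Kruk, J.~Lehoczky, K.~Ramanan, S.~Shreve, An explicit formula for the Skorokhod map on $[0,a]$, \emph{Ann. Probab.} \textbf{35} (2007), 1740--1768.

\bibitem{LZ} A.~L{\o}kka, M.~Zervos, Optimal dividend and issuance of equity policies in the presence of proportional costs, \emph{Insurance Math. Econom.} \textbf{42} (2008), 954--961.

\bibitem{Noba} K.~Noba, On the optimality of double barrier strategies for L\'evy processes, \emph{Stochastic Process. Appl.} \textbf{131} (2021), 73--102.

\bibitem{SLG} S.E.~Shreve, J.P.~Lehoczky, D.P.~Gaver, Optimal consumption for general diffusions with absorbing and reflecting barriers, \emph{SIAM J. Control Optim.} \textbf{22} (1984), 55--75.

\end{thebibliography}

\end{document}
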